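# SHARP SMOOTHNESS THRESHOLDS FOR CROSS-VALIDATION SELECTION IN PARTIALLY LINEAR MODELS WITH A UNIFORM PERIODIC DESIGN

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Gao and Tong select the nonparametric regressors of a partially linear model by leave-one-out cross-validation, and then select the linear regressors by leave-many-out cross-validation on kernel residuals. We ask how much smoothness this procedure needs. We consider bounded, geometrically β-mixing data whose nonparametric regressors are uniform on a torus, with a Gaussian kernel and a sufficiently wide grid of bandwidths. Let the nonparametric component have $d_0$ arguments and smoothness $\alpha\in[0,2]$. Let the conditional mean of the linear regressors have smoothness $\gamma\in[0,2]$, and let the second stage fit on $T^\kappa$ of the $T$ observations. Apart from cases of equality, the procedure is consistent for all such models if and only if $2(\alpha+\gamma)/(2\alpha+d_0)>\max\{\kappa,4/(d_0+5)\}$. Without a linear component, leave-one-out selection is consistent for every nonconstant bounded measurable regression function. With one, it can select a regressor that is independent of the response and the true regressors. When $d_0\ge5$, the second stage can fail even for trigonometric polynomials.

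*Key words and phrases:* Cross-validation, mixing process, partially linear model, smoothness threshold, suppressor variable, variable selection.

## 1. Introduction

Leave-one-out cross-validation (CV1) behaves differently in linear and in kernel regression. In a linear model it keeps superfluous regressors with positive limiting probability, and consistency requires leaving out most of the data (Shao 1993; Zhang 1993). In kernel regression it is consistent (Zhang 1991; Cheng and Tong 1992; Vieu 1994; Yao and Tong 1994). The usual explanation is that a superfluous regressor slows the rate of convergence. That explanation, like the theorems just cited, assumes a smooth regression function. For a rough function, the risks of the true model and of a larger one may both be dominated by the same unresolved oscillation, and their ratio may be close to one.

Gao and Tong (2002) combine the two kinds of cross-validation in the partially linear time series model

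$$Y_t=U_t^\tau\beta+\phi(X_t)+e_t,\qquad t=1,\dots,T, \tag{1.1}$$

where $U_t$ has $p$ components and $X_t$ has $q$. They choose the nonparametric regressors and the bandwidth by CV1. They then apply Shao's Monte Carlo cross-validation (MCCV) to the kernel residuals, fitting on $T_c$ observations and validating on the rest. One of their aims is to avoid the small fitting samples of the simultaneous method in Gao and Tong (2004). They assume two derivatives of the conditional means, and their only upper restriction on $T_c$ is $T_c=o(T)$.

The combination creates an effect that neither ingredient has alone. A linear regressor can act as a proxy for the part of $\phi$ that the kernel leaves unresolved, and both criteria reward it for doing so. This paper asks when that reward changes the selected model.

We answer the question for bounded, geometrically β-mixing data with $X_t$ uniform on a torus, using a Gaussian kernel and a wide bandwidth grid. Suppose that $\phi$ depends on $d_0$ coordinates, that $\phi$ has smoothness $\alpha\in[0,2]$, and that $g(x)=E[U_t|X_t=x]$ has smoothness $\gamma\in[0,2]$. Both stages are governed by the exponent

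$$\theta=\frac{2(\alpha+\gamma)}{2\alpha+d_0}. \tag{1.2}$$

In this setting the findings are as follows.

(i) Without a linear component, CV1 selection needs no smoothness of $\phi$. The same holds with a linear component if $g$ has two continuous derivatives.

(ii) In general, CV1 is consistent throughout the class if $\theta>4/(d_0+5)$, and is not if $\theta<4/(d_0+5)$. In the counterexample, which fails along a subsequence, the superfluous regressors are independent of the response and the true regressors.

(iii) Suppose that $\theta>4/(d_0+5)$ and $T_c\approx T^\kappa$. Then the second stage is consistent throughout the class if $\kappa<\theta$, and is not if $\kappa>\theta$. Even for smooth models, the curse of dimensionality therefore returns as a ceiling $T^{8/(d_0+4)}$ on the fitting sample.

Several earlier results are close to ours. Stone (1984) proves that cross-validated density estimates are asymptotically optimal without smoothness, and Härdle and Marron (1985) prove optimality in regression under mild conditions. These results concern ratios of risks, so they do not decide between models whose risks are asymptotically equal. The general selection theorem of Yang (2007) likewise assumes that one loss exceeds the other by a factor bounded away from one.

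The effect of smoothing bias on an estimated slope goes back to Rice (1986), and its product form to Robinson (1988) and Speckman (1988). McGrath and Mukherjee (2022) give sharp bounds for related wavelet estimators at deterministic resolutions, also under a uniform design. At the minimax resolution for $\phi$, their approximation bias has order $T^{-\theta/2}$. The bandwidth chosen by CV1 for an individual rough function can be much larger than the minimax bandwidth, so that calculation does not apply here. Our main step shows that CV1 itself forces the unresolved part of $\phi$ to be small at the finer scales. This resembles the property that Lepski's (1990) method imposes by construction. To our knowledge, neither the thresholds nor the smoothness-free selection result has appeared before.

Section 2 defines the criteria and states the results. Section 3 gives examples, and Section 4 discusses the limitations. The assumptions and proofs are in Appendices A–C.

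## 2. Smoothness thresholds for the two CV criteria

Let $\mathbb T^q=\mathbb R^q/\mathbb Z^q$, and let $\|\cdot\|$ be the $L^2$ norm. For nonempty $D\subseteq\{1,\dots,q\}$, let $X_{tD}$ be the corresponding subvector of $X_t$. Let $D_0$ be the smallest set of coordinates on which $\phi$ depends, up to null sets. We fix $p$, $q$ and $d_0=|D_0|$, with $1\le d_0<q$. Put $A_*=\{l:\beta_l\neq0\}$.

Let $K_h$ be the periodised Gaussian kernel with bandwidth $h$, in the dimension of its argument, and put $K_{ts}=K_h(X_{tD}-X_{sD})$. For any series $F_t$, define the leave-one-out and the full-sample residuals by

$$\tilde F_t=F_t-\frac{\sum_{s\ne t}K_{ts}F_s}{\sum_{s\ne t}K_{ts}},\qquad \check F_t=F_t-\frac{\sum_{s}K_{ts}F_s}{\sum_{s}K_{ts}}. \tag{2.1}$$

For a function $\psi$, write $\psi^h=K_h*\psi$.

ASSUMPTION 2.1. For given $\alpha,\gamma\in[0,2]$, $\|\phi-\phi^h\|=O(h^\alpha)$ and $\|g-g^h\|=O(h^\gamma)$ as $h\to0$.

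Let $\mathcal P(\alpha,\gamma)$ be the class of models (1.1) that satisfy Assumptions 2.1, A.1 and A.2. The tuning Assumptions A.3 and A.4 are in force throughout.

REMARK 2.1. Exponent zero imposes nothing on a bounded measurable function. A Hölder function of order $a\le2$ has exponent $a$. A step function on finitely many boxes, as in a threshold model, has exponent $1/2$.

### 2.1. The threshold for nonparametric regressors

The first stage minimises

$$\mathrm{CV1}(D,h)=\min_{\beta'\in\mathbb R^p}\frac1T\sum_{t=1}^T(\tilde Y_t-\tilde U_t^\tau\beta')^2 \tag{2.2}$$

over nonempty $D$ and $h\in H_{TD}$. Let $(\hat D,\hat h)$ be any minimiser. The grid $H_{TD}$ runs from $h=1$ down to $Th^{|D|}=T^\epsilon$. Below, "for small $\epsilon$" means for every fixed $\epsilon\in(0,\epsilon_0)$. The constant $\epsilon_0$ depends only on $\alpha,\gamma,d_0,q$ and, in Section 2.2, on $\kappa$.

THEOREM 2.1. *Let $p\ge1$.*

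*(i) Suppose that $\theta>4/(d_0+5)$, or that $\theta=4/(d_0+5)$ and $\alpha>0$. Then, for small $\epsilon$ and every model in $\mathcal P(\alpha,\gamma)$,*

$$\lim_{T\to\infty}P(\hat D=D_0)=1.$$

*(ii) Suppose that $\theta<4/(d_0+5)$. Then $\mathcal P(\alpha,\gamma)$ contains an i.i.d. model such that, for every $\epsilon$ allowed by Assumption A.3,*

$$\limsup_{T\to\infty}P(\hat D\supsetneq D_0)=1.$$

*In this model the coordinates of $X_t$ outside $D_0$ are independent of $(Y_t,X_{tD_0})$.*

The boundary between the two cases is the line $(d_0+1)\alpha+(d_0+5)\gamma=2d_0$.

COROLLARY 2.1. *Let Assumptions A.1 and A.2 hold, with no smoothness condition on $\phi$. If $p=0$, then $P(\hat D=D_0)\to1$. If $p\ge1$, the same holds for small $\epsilon$ provided that $g$ has smoothness $\gamma>2d_0/(d_0+5)$.*

REMARK 2.2. A superfluous nonparametric regressor costs at least a multiple of $T^{-4/(d_0+5)}$ in the criterion. The linear component can gain an amount of order $T^{-\theta}$ by imitating the unresolved part of $\phi$. A superfluous regressor enlarges this gain if it removes noise from $U_t$. It then acts as a suppressor variable in the sense of Horst (1941).

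### 2.2. The threshold for parametric regressors

Compute the full-sample residuals at $(\hat D,\hat h)$. Draw a collection $\mathcal R$ of $b$ validation sets of size $T_v=T-T_c$, where $T_c=\lfloor T^\kappa\rfloor$ and $0<\kappa<1$. For $A\subseteq\{1,\dots,p\}$, let $\hat\beta_{A,S^c}$ be the least squares coefficient of $\check Y_t$ on $\check U_{tA}$ over $t\notin S$. Let $\hat A$ minimise

$$\mathrm{MCCV}(A)=\frac1{bT_v}\sum_{S\in\mathcal R}\sum_{t\in S}\big(\check Y_t-\check U_{tA}^\tau\hat\beta_{A,S^c}\big)^2. \tag{2.3}$$

Gao and Tong also define a first-stage pair for each $A$. Here the pair selected with all $p$ linear regressors is used for every $A$, so that all candidates are compared on the same residuals.

THEOREM 2.2. *Let $p\ge1$, let the condition of Theorem 2.1(i) hold, and let $\epsilon$ be small.*

*(i) If $\kappa<\theta$, then $P(\hat A=A_*)\to1$ for every model in $\mathcal P(\alpha,\gamma)$.*

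*(ii) If $\kappa>\theta$, then $P(\hat A\supsetneq A_*)\to1$ for some i.i.d. model in $\mathcal P(\alpha,\gamma)$. When $\alpha=\gamma=2$, both $\phi$ and $g$ may be taken to be trigonometric polynomials.*

Theorems 2.1 and 2.2 give our main result.

THEOREM 2.3. *Let $p\ge1$ and $\theta\ne\max\{\kappa,4/(d_0+5)\}$, and let $\epsilon$ be small. Then $P(\hat A=A_*,\hat D=D_0)\to1$ for every model in $\mathcal P(\alpha,\gamma)$ if and only if*

$$\frac{2(\alpha+\gamma)}{2\alpha+d_0}>\max\Big\{\kappa,\frac4{d_0+5}\Big\}.$$

COROLLARY 2.2. *Let $\gamma=2$ and let $\epsilon$ be small. If $d_0\le4$, the combined procedure is consistent on $\mathcal P(0,2)$ for each $\kappa<1$, so that no smoothness of $\phi$ is needed. If $d_0\ge5$ and $\kappa>8/(d_0+4)$, it is inconsistent for a model in which $\phi$ and $g$ are trigonometric polynomials.*

REMARK 2.3. The choice $T_c\approx T^{3/4}$, $b=T$ satisfies the splitting condition of Gao and Tong (2002) and is used in their examples. In our setting it can fail for smooth models once $d_0\ge7$. Their reduction to a linear model discards a smoothing error of order $o_p(1)$. Lemma B.6 shows that the cross product of this error with $\check U_t$ has to be compared with $T_c^{-1/2}$. Their theorem is stated for Euclidean regressors, so our example concerns its periodic counterpart.

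REMARK 2.4. Since $d_0<q$, any $\kappa<4/(q+4)$ makes the second stage consistent whenever the condition of Theorem 2.1(i) holds. This choice does not use $\alpha$, $\gamma$ or $d_0$.

## 3. Examples

In the first two examples the observations are i.i.d. and $\beta_1=0$. The variables $e_t,\zeta_{t1},\dots,\zeta_{tp}$ are independent random signs, independent of $X_t$, and $U_{tl}=\zeta_{tl}$ for $l\ge2$. Put $\chi_k(x)=\sqrt2\cos(2\pi kx)$. Given integers $2\le k_1<k_2<\cdots$, set

$$a_i=i^{-2}k_i^{-\alpha},\qquad c_i=i^{-2}k_i^{-\gamma},\qquad \phi(x)=\sum_{l=1}^{d_0}\chi_1(x_l)+\sum_{i\ge1}a_i\chi_{k_i}(x_1). \tag{3.1}$$

EXAMPLE 3.1. Take $k_1=2$, $k_{i+1}=2^{k_i}$ and

$$U_{t1}=\sum_{i\ge1}c_i\chi_{k_i}(X_{t1})+\chi_1(X_{t,d_0+1})+\zeta_{t1}.$$

Adding $X_{t,d_0+1}$ to the true regressors halves the residual variance of $U_{t1}$. This doubles the gain from using $U_{t1}$ as a proxy. The example proves Theorem 2.1(ii). By Corollary 2.1, CV1 becomes consistent for the same data if the linear regressors are ignored.

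EXAMPLE 3.2. Take $k_i=2^i$ and $U_{t1}=\sum_ic_i\chi_{k_i}(X_{t1})+\zeta_{t1}$. When $\alpha=\gamma=2$, keep only the term $i=1$ in this series and in the series in (3.1). This example proves Theorem 2.2(ii).

Both examples belong to $\mathcal P(\alpha,\gamma)$, because the series converge uniformly and $\|\chi_k-\chi_k^h\|\le C(hk)^a$ for $0\le a\le2$.

Table 3.1 lists some consequences of Theorems 2.1 and 2.2.

Table 3.1. Values of $d_0$ for which selection is consistent throughout $\mathcal P(\alpha,\gamma)$, for small $\epsilon$

| $(\alpha,\gamma)$ | $\theta$ | First stage | Both stages, $\kappa=3/4$ | Both stages, each $\kappa<1$ |
|---|---|---|---|---|
| $(2,2)$ | $8/(d_0+4)$ | all | $d_0\le6$ | $d_0\le4$ |
| $(0,2)$ | $4/d_0$ | all | $d_0\le5$ | $d_0\le4$ |
| $(1,1)$ | $4/(d_0+2)$ | all | $d_0\le3$ | $d_0\le2$ |
| $(1/2,1/2)$ | $2/(d_0+1)$ | $d_0\le3$ | $d_0=1$ | $d_0=1$ |
| $(1,0)$ | $2/(d_0+2)$ | $d_0=1$ | none | none |

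## 4. Discussion

The two stages fail for the same reason. The linear component can earn a spurious gain of order $T^{-\theta}$. Against it, CV1 charges about $T^{-4/(d_0+5)}$ for an extra nonparametric regressor, and MCCV charges about $1/T_c$ for an extra linear regressor.

The uniform periodic design makes the bias diagonal in the Fourier basis, and the positive results use this. We have not proved them for general designs or for a continuum of bandwidths. The same design shows that the failures are caused neither by boundary effects nor by dependence among the nonparametric regressors.

Consistency is proved for each fixed model, and the failure in Theorem 2.1(ii) is proved only along a subsequence. We do not treat the second stage at $\kappa=\theta$, or the first stage at the boundary point with $\alpha=0$. The thresholds describe this procedure and are not lower bounds for all selection methods.

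## APPENDIX A

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model and on fixed tuning exponents, but not on $T$ or on the bandwidth.

ASSUMPTION A.1. The process $W_t=(X_t,U_t,e_t)$ is strictly stationary and β-mixing with geometrically decreasing coefficients. The variables $U_t$ and $e_t$ and the measurable function $\phi$ are bounded. Also $E[e_t|U_t,X_t]=0$, $E[e_t^2|U_t,X_t]=\sigma^2>0$, and $\Delta=E\,\mathrm{Var}(U_t|X_t)$ is positive definite.

ASSUMPTION A.2. $X_t$ is uniform on $\mathbb T^q$. For $s\ne t$, the difference $X_s-X_t$ has a density that is bounded uniformly in $s$ and $t$.

ASSUMPTION A.3. In dimension $d$,

$$K_h(x)=\sum_{n\in\mathbb Z^d}(2\pi h^2)^{-d/2}\exp\{-|x+n|^2/(2h^2)\}.$$

For a fixed $\epsilon\in(0,1/(q+2))$, the grid $H_{TD}$ is a deterministic subset of $\{h\in(0,1]:Th^{|D|}\ge T^\epsilon\}$. It contains every number $2^{-i}$ in that range and has at most $(\log T)^C$ elements.

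ASSUMPTION A.4. The $b$ validation sets are drawn uniformly, independently of each other and of the data, with $b\to\infty$ and $b\le T^C$.

REMARK A.1. The errors need not be martingale differences, and $U_t$ may contain lagged responses. Assumption A.2 allows $X_t$ to consist of $q$ consecutive values of an i.i.d. uniform series.

## APPENDIX B

This appendix proves the theorems. The proofs of Lemmas B.1–B.3 are given in Appendix C.

Put $L=\lceil\log^2T\rceil$, and fix $\eta\in(0,\epsilon/4)$, so that $\eta<1/16$. For a candidate $(D,h)$, write $d=|D|$ and $v=1/(Th^d)$. Thus $T^{-1}\le v\le T^{-\epsilon}$. Write also $v_0(u)=1/(Tu^{d_0})$.

Let $\phi_j$ and $g_j$, $j\in\mathbb Z^q$, be the Fourier coefficients of $\phi$ and $g$. Define

$$m_j(h)=1-e^{-2\pi^2h^2|j|^2}\asymp\min(1,h^2|j|^2),\qquad r_h=\phi-\phi^h,$$

$$B(h)=\|r_h\|^2=\sum_j|\phi_j|^2m_j(h)^2,\qquad \rho(h)^2=\sum_{|j|\le L/h}|\phi_j|^2m_j(h)^2.$$

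We shall use two elementary inequalities:

$$\|r_h-r_u\|^2\le B(h)-B(u)\quad(u\le h),\qquad \sum_{|j|\le1/u}|\phi_j|^2m_j(h)^2\le C\{B(h)-B(u)\}\quad(u\le h/2). \tag{B.1}$$

The first holds because $0\le m_j(u)\le m_j(h)$. The second holds because $m_j(h)\ge(1+e^{-2\pi^2})m_j(u)$ when $u\le h/2$ and $|j|\le1/u$. Assumption 2.1 with $h=1/k$ gives, for $k\ge1$,

$$\sum_{|j|>k}|\phi_j|^2\le Ck^{-2\alpha},\qquad\sum_{|j|>k}|g_j|^2\le Ck^{-2\gamma}. \tag{B.2}$$

Note also that $\|g-g^h\|\to0$ as $h\to0$, even when $\gamma=0$.

Put $R_t=\phi(X_t)+e_t$ and

$$Q=\frac1T\sum_t\tilde R_t^2,\qquad G=\frac1T\sum_t\tilde U_t\tilde R_t,\qquad \check G=\frac1T\sum_t\check U_t\check R_t,\qquad\Sigma=\frac1T\sum_t\tilde U_t\tilde U_t^\tau .$$

These are functions of $(D,h)$, and $\mathrm{CV1}=Q-G^\tau\Sigma^{-1}G$ whenever $\Sigma$ is invertible. Let $\Delta_D=E\,\mathrm{Var}(U_t|X_{tD})$. We write "w.h.p." for "with probability tending to one, simultaneously for all the candidates concerned".

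LEMMA B.1. *(i) W.h.p. $\Sigma\ge\Delta/2$, $\hat D\supseteq D_0$ and $\hat h\le h_T$, for some deterministic $h_T\to0$.*

*(ii) For any $h_T\to0$, uniformly over candidates with $D\supseteq D_0$ and $h\le h_T$,*

$$\frac1T\sum_t\Big\{|\tilde R_t-e_t|^2+\big|\tilde U_t-U_t+E[U_t|X_{tD}]\big|^2\Big\}=o_p(1).$$

*The same holds for the full-sample residuals. In particular, $\Sigma=\Delta_D+o_p(1)$ uniformly over these candidates.*

LEMMA B.2. *Put $Q_0(r)=T^{-1}\sum_t\{e_t+r(X_t)\}^2$. There are deterministic numbers $V(D,h)\asymp v$ such that, w.h.p. for $D\supseteq D_0$,*

$$|Q(D,h)-Q_0(r_h)-V(D,h)|\le CT^{-\eta}\{v+\rho(h)^2\}+CT^{3\eta-1}. \tag{B.3}$$

*Moreover, w.h.p. for $r,r'$ in any deterministic, uniformly bounded family of at most $(\log T)^C$ functions,*

$$\big|Q_0(r)-Q_0(r')-\|r\|^2+\|r'\|^2\big|\le T^{-\eta}\|r-r'\|^2+CT^{3\eta-1}. \tag{B.4}$$

LEMMA B.3. *W.h.p. for $D\supseteq D_0$,*

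$$\Big|G-\sum_j\mu_j\bar\phi_jg_j\Big|\le T^{\eta-1/2}, \tag{B.5}$$

*where the $\mu_j$ are deterministic and satisfy, uniformly in $j$, $D$ and $h$,*

$$(1-o(1))m_j(h)^2\le\mu_j\le(1+o(1))m_j(h)^2+Cv\,m_j(h).$$

*The same holds for $\check G$, with other multipliers that obey the same bounds.*

Put $\Theta(h)=\sum_j|\phi_j||g_j|m_j(h)^2$. Lemma B.3 and the Cauchy–Schwarz inequality give

$$\max(|G|,|\check G|)\le C\Theta(h)+Cvh^\gamma+T^{\eta-1/2},\qquad\Theta(h)\le B(h)^{1/2}\|g-g^h\|. \tag{B.6}$$

In the next two lemmas, $(D,h)=(\hat D,\hat h)$ and

$$\Gamma(u)=B(h)-B(u),\qquad \Xi=|G(D,h)|^2+T^{3\eta-1}.$$

LEMMA B.4. *W.h.p.*

$$\Gamma(u)+v\le C\{v_0(u)+\Xi\}\quad\text{for all real }u\text{ with }T^{-(1-2\epsilon)/d_0}\le u\le h, \tag{B.7}$$

*and*

$$v\le CT^{-2\alpha/(2\alpha+d_0)}. \tag{B.8}$$

*Proof.* For $u\in H_{TD_0}$, the definition of the minimiser and Lemma B.1 give

$$Q(D,h)-C|G(D,h)|^2\le\mathrm{CV1}(D,h)\le\mathrm{CV1}(D_0,u)\le Q(D_0,u). \tag{B.9}$$

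Let $u\le h$, and apply (B.3) and (B.4) to the two ends of (B.9). By (B.1),

$$\|r_h-r_u\|^2\le\Gamma(u),\qquad \rho(h)^2+\rho(u)^2\le C\Gamma(u/L).$$

After absorbing the terms $T^{-\eta}\{v+\Gamma(u)\}$, we obtain

$$\Gamma(u)+v\le C\{v_0(u)+\Xi\}+CT^{-\eta}\Gamma(u/L).$$

For real $u\le h$ with $T(u/2)^{d_0}\ge T^\epsilon$, round $u$ down to a power of $1/2$. This gives the same inequality with $\Gamma(u/(2L))$ in the last term.

Iterate that inequality $\lceil2/\eta\rceil$ times. If $u$ is as in (B.7), every bandwidth used is admissible for large $T$. Each step multiplies $v_0$ by $(2L)^{d_0}$ and its coefficient by $CT^{-\eta}$. The final remainder is $O(T^{-2})$, because $\Gamma$ is bounded. This proves (B.7).

If $2\alpha/(2\alpha+d_0)\le\epsilon$, then (B.8) follows from $v\le T^{-\epsilon}$. Otherwise $H_{TD_0}$ contains some $u\asymp T^{-1/(2\alpha+d_0)}$. Use (B.9) with this $u$, together with the bounds $\rho^2\le B$ and $\|r_h-r_u\|^2\le2B(h)+2B(u)$. This gives

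$$B(h)+v\le C\{T^{-2\alpha/(2\alpha+d_0)}+\Xi\}.$$

By (B.6) and $h\le h_T$, we have $\Xi\le o(1)\{B(h)+v\}+CT^{3\eta-1}$. Since $1-3\eta>4/5\ge2\alpha/(2\alpha+d_0)$, (B.8) follows. ∎

Define $k_*$ and $\theta_\epsilon$ by

$$k_*=\min\{T^{1/(2\alpha+d_0)},T^{(1-2\epsilon)/d_0}\},\qquad k_*^{-2(\alpha+\gamma)}=T^{-\theta_\epsilon}.$$

Then $\theta_\epsilon\le\theta$, and $\theta_\epsilon\to\theta$ as $\epsilon\to0$. Equality holds if $\epsilon\le\alpha/(2\alpha+d_0)$.

LEMMA B.5. *W.h.p., at the selected pair,*

$$|G|^2+|\check G|^2\le C\{T^{-\theta_\epsilon}+T^{3\eta-1}+v^2h^{2\gamma}\}.$$

*Proof.* Put $\lambda=k_*^{-\alpha-\gamma}+T^{-1/2}\log T$. We claim that

$$\Theta(h)\le C\lambda+o(1)\,\Xi^{1/2}. \tag{B.10}$$

If $2/h\ge k_*$, then $\Theta(h)\le Ch^{\alpha+\gamma}\le C\lambda$, and the claim holds.

Suppose that $2/h<k_*$. By (B.1) and (B.7) with $u=1/k$,

$$\sum_{|j|\le k}|\phi_j|^2m_j(h)^2\le C(k^{d_0}/T+\Xi)\qquad(2/h\le k\le k_*). \tag{B.11}$$

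Put $z(k)=T^{-1/2}k^{d_0/2-\gamma}$. The sum of $z(k)$ over any geometric progression of ratio 2 in $[1,k_*]$ is at most $C\lambda$. Indeed, if $\gamma<d_0/2$, the sum is at most $Cz(k_*)\le Ck_*^{-\alpha-\gamma}$. Otherwise each of the $O(\log T)$ terms is at most $T^{-1/2}$.

Let $k_0=\min[k_*,\max\{2/h,(T\Xi)^{1/d_0}\}]$. We split $\Theta(h)$ into three frequency ranges and use the Cauchy–Schwarz inequality in each.

- By (B.11), the frequencies $|j|\le k_0$ contribute at most
$$C\{v_0(h)^{1/2}+\Xi^{1/2}\}\|g-g^h\|\le Cz(2/h)+o(1)\Xi^{1/2}.$$
- If $k=2^ik_0<k_*$ with $i\ge0$, then $\Xi\le k^{d_0}/T$. By (B.11) and (B.2), the shell $k<|j|\le\min(2k,k_*)$ contributes at most $Cz(k)$.
- By (B.2), the frequencies $|j|>k_*$ contribute at most $Ck_*^{-\alpha-\gamma}$.

This proves (B.10). Insert it in (B.6) and absorb the term $o(1)|G|$ to obtain the bound for $G$. A second use of (B.6) and (B.10) gives the bound for $\check G$. ∎

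*Proof of Theorem 2.1(i).* We work on the events of the preceding lemmas. Suppose that the selected pair $(D,h)$ has $D\supsetneq D_0$. Then $h\ge T^{-(1-\epsilon)/(d_0+1)}$. Since $\epsilon<1/(d_0+2)$, we may take $u=h/2$ in (B.7) for large $T$. We have $v_0(h/2)\le Chv=o(v)$ and $v^2=o(v)$. Lemma B.5 therefore gives

$$\Gamma(h/2)+v\le C\{T^{-\theta_\epsilon}+T^{3\eta-1}\}. \tag{B.12}$$

Put $M_T=\sum_{|j|\le1/h_T}|j|^4|\phi_j|^2$. Since $\phi$ is not constant, $M_T$ is eventually bounded away from zero. By (B.1) and the weighted arithmetic–geometric mean inequality,

$$\Gamma(h/2)+v\ge cM_Th^4+\frac1{Th^{d_0+1}}\ge cM_T^{(d_0+1)/(d_0+5)}\,T^{-4/(d_0+5)}. \tag{B.13}$$

If $\theta>4/(d_0+5)$, take $\epsilon$ so small that $\theta_\epsilon>4/(d_0+5)$. Then (B.12) and (B.13) are incompatible for large $T$.

If $\theta=4/(d_0+5)$ and $\alpha>0$, take $\epsilon\le\alpha/(2\alpha+d_0)$, so that $\theta_\epsilon=\theta$. The two bounds are again incompatible if $M_T\to\infty$. Otherwise $\sum_j|j|^4|\phi_j|^2<\infty$, and the model belongs to $\mathcal P(2,0)$. For that class, (B.12) holds with $\theta_\epsilon=4/(d_0+4)$, which contradicts (B.13).

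Since $\hat D\supseteq D_0$ w.h.p., the result follows. ∎

*Proof of Corollary 2.1.* If $p=0$, then $G$ is absent, and (B.12) holds without the term $T^{-\theta_\epsilon}$. It then contradicts (B.13). The second assertion is Theorem 2.1(i) with $\alpha=0$. ∎

*Proof of Theorem 2.1(ii).* Consider Example 3.1 along the sample sizes $T=\lceil k_i^{2\alpha+d_0}\rceil$, $i\to\infty$. Then $i$ and $k_{i-1}$ are $O(\log T)$, while $k_{i+1}$ exceeds every power of $T$. Put

$$\phi^+=\sum_{l\ge i}a_l\chi_{k_l}(x_1),\qquad\phi^-=\phi-\phi^+,\qquad B^-(h)=\|\phi^--K_h*\phi^-\|^2,\qquad s=\sum_{l\ge i}a_lc_l.$$

We have $B^-(h)\le Ch^4\log^4T$ and $s^2\ge T^{-\theta-o(1)}$. Since $\theta<4/(d_0+5)\le2/3$,

$$T^{-4/(d_0+5)}\log^4T+T^{3\eta-1}=o(s^2). \tag{B.14}$$

We first show that no bandwidth profits from resolving $\phi^+$. We have $a_i^2\le2i^{-4}k_i^{d_0}/T$, and $y^{d_0}e^{-2\pi^2y^2}$ is bounded on $y\ge0$. Hence, uniformly over $1/T\le h\le1$,

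$$\sum_{l\ge i}a_l^2e^{-2\pi^2h^2k_l^2}=o\{v_0(h)\},\qquad\rho(h)^2\le B^-(h)+CL^{d_0}v_0(h).$$

It follows that both $B(h)-\|\phi^+\|^2$ and $\|r_h-\phi^+\|^2$ equal $B^-(h)+o\{v_0(h)\}$. Lemma B.2 and (B.14) now give, w.h.p. for $D\supseteq D_0$,

$$Q(D,h)=Q_0(\phi^+)+(1+o(1))\{B^-(h)+V(D,h)\}+o(s^2). \tag{B.15}$$

By Lemma B.3, all components of $G$ other than the first are $o(s)$. The first is

$$G^{(1)}=\sum_la_lc_l\,\mu_{(k_l,0,\dots,0)}+o(s).$$

Consider $D=D_0$ and $h\le h_T$. Applying the Cauchy–Schwarz inequality to the terms with $l<i$ gives

$$|G^{(1)}|\le(1+o(1))s+o(1)B^-(h)^{1/2}+Cv.$$

Since $\Delta_{D_0}=\mathrm{diag}(2,1,\dots,1)$, Lemma B.1(ii) shows that w.h.p. $G^\tau\Sigma^{-1}G\le\frac23s^2+o(1)\{B^-(h)+v\}$. Thus w.h.p.

$$\mathrm{CV1}(D_0,h)\ge Q_0(\phi^+)-\tfrac34s^2\qquad(h\le h_T).$$

Now take $D_1=D_0\cup\{d_0+1\}$ and a grid point $h\asymp T^{-1/(d_0+5)}$. Since $2\alpha<5$, we have $hk_i\to\infty$. Hence $G^{(1)}\ge(1-o(1))s$. Also $\Delta_{D_1}$ is the identity matrix. By (B.14) and (B.15),

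$$\mathrm{CV1}(D_1,h)\le Q_0(\phi^+)-(1-o_p(1))s^2.$$

The last two displays and Lemma B.1(i) give $P(\hat D\supsetneq D_0)\to1$ along the subsequence. The independence statement holds because $\beta_1=0$. ∎

The next lemma is the expansion of Shao (1993), with the smoothing term retained.

LEMMA B.6. *Write $\Omega=\Delta_{D_0}$, let $\Omega_A$ be its submatrix on $A$, and evaluate $\check G$ at the selected pair. There is a random variable $\Lambda$, not depending on $A$, for which the following hold on the event $\hat D=D_0$.*

*(i) If $A\not\supseteq A_*$, then $\mathrm{MCCV}(A)\ge\Lambda+c-o_p(1)$.*

*(ii) If $A\supseteq A_*$, then*

$$\mathrm{MCCV}(A)=\Lambda+\frac{\sigma^2|A|}{T_c}-\check G_A^\tau\Omega_A^{-1}\check G_A+o_p\Big(\frac1{T_c}+|\check G|^2\Big),$$

*and $\check G=o_p(1)$.*

*Proof.* The residuals are bounded. By Lemma B.1, the sample means of $\check U_t\check U_t^\tau$, $\check U_t\check R_t$ and $\check R_t^2\check U_t\check U_t^\tau$ converge in probability to $\Omega$, $0$ and $\sigma^2\Omega$.

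Condition on the data. By Hoeffding's (1963) inequality for sampling without replacement, the first two limits also hold uniformly over all $b$ fitting sets and validation sets.

For a given split, write the mean of $\check U_t\check R_t$ over the fitting set as $\check G+w$. Its mean over the validation set is then $\check G-(T_c/T_v)w$. Let $\delta$ be the fitted coefficient vector, padded with zeros, minus $\beta$. Since $\check Y_t=\check U_t^\tau\beta+\check R_t$, the validation error is

$$\frac1{T_v}\sum_{t\in S}\check R_t^2+\delta^\tau\{\Omega+o_p(1)\}\delta-2\delta^\tau\{\check G-(T_c/T_v)w\}.$$

Let $\Lambda$ be the average of the first term over the splits. If $A\not\supseteq A_*$, then $|\delta|\ge\min_{l\in A_*}|\beta_l|$, and (i) follows.

If $A\supseteq A_*$, then $\delta$ vanishes outside $A$, and $\delta_A=\{\Omega_A^{-1}+o_p(1)\}(\check G+w)_A$. The last two terms then equal

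$$w_A^\tau\Omega_A^{-1}w_A-\check G_A^\tau\Omega_A^{-1}\check G_A+o_p(1)(|w|^2+|\check G|^2).$$

Given the data, the mean of $T_cww^\tau$ is $(T-T_c)/(T-1)$ times the sample covariance matrix of $\check U_t\check R_t$. It therefore tends to $\sigma^2\Omega$. Its conditional second moments are bounded, again by Hoeffding's inequality. Averaging over $b\to\infty$ independent splits proves (ii). ∎

*Proof of Theorem 2.2.* By Theorem 2.1(i), we may work on the event $\hat D=D_0$. There (B.8) gives

$$\hat h\ge cT^{-1/(2\alpha+d_0)}. \tag{B.16}$$

Take $\eta$ so small that $3\eta<1-\kappa$.

(i) If $\gamma\ge d_0$, then $v\hat h^\gamma\le1/T$. Otherwise (B.16) gives

$$v\hat h^\gamma\le CT^{-(2\alpha+\gamma)/(2\alpha+d_0)}\le CT^{-\theta/2}.$$

Take $\epsilon$ so small that $\theta_\epsilon>\kappa$. Lemma B.5 then gives $T_c|\check G|^2\to_p0$, and Lemma B.6 gives $P(\hat A=A_*)\to1$.

(ii) Consider Example 3.2. Every term in the first component of the sum in (B.5) is nonnegative. Choose $i$ with $k_i\asymp T^{1/(2\alpha+d_0)}$. By (B.16), the multiplier at frequency $k_i$ is bounded below, so

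$$\check G^{(1)}\ge cT^{-\theta/2}(\log T)^{-4}-T^{\eta-1/2}.$$

In the trigonometric polynomial case the same bound holds, because the term $i=1$ is at least $c\hat h^4\ge cT^{-\theta/2}$.

Since $\theta<\kappa$, we have $T_c(\check G^{(1)})^2\to_p\infty$. The other components of $\check G$ are $o_p(T_c^{-1/2})$, and $\Omega$ is the identity matrix. By Lemma B.6, w.h.p. every minimiser contains $A_*$ and the index 1. As $\beta_1=0$, this proves (ii). ∎

*Proof of Theorem 2.3 and Corollary 2.2.* Sufficiency follows from Theorems 2.1(i) and 2.2(i). If $\theta<4/(d_0+5)$, apply Theorem 2.1(ii). If $\theta<\kappa$, the last proof shows that $P(\hat D=D_0,\hat A=A_*)\to0$ in Example 3.2, whether or not the first stage is consistent. For the corollary, take $(\alpha,\gamma)=(0,2)$ and $(2,2)$, which give $\theta=4/d_0$ and $\theta=8/(d_0+4)$. ∎

## APPENDIX C

This appendix proves Lemmas B.1–B.3.

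Call a quantity *negligible* if it is $O(T^{-k})$ for every $k$. For deterministic $a>0$, write $Z\prec a$, or $Z=O_\prec(a)$, if for each $\delta>0$ there is $c>0$ such that $P(|Z|>T^\delta a)\le T^{-c}$ for large $T$, uniformly over the candidates. The bound $E|Z|\le L^Ca$ implies $Z\prec a$. As there are at most $(\log T)^C$ candidates, $Z\prec a$ implies that $|Z|\le T^\eta a$ w.h.p.

We use the standard blocking property of β-mixing (see Yu 1994). Suppose that $n$ blocks of observations lie in time intervals at least $L$ apart. Then the total variation distance between their joint law and the product of their laws is at most $n$ times the $L$th mixing coefficient. For $n\le T$ this is negligible.

LEMMA C.1. *(i) For a bounded deterministic function $F$, outside an event of negligible probability,*

$$\Big|\frac1T\sum_tF(W_t)-EF(W_1)\Big|\le CL^2\big(\|F\|T^{-1/2}+\|F\|_\infty T^{-1}\big).$$

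*(ii) Let $|H|\le CT$, and let $H(w,w')$ have mean zero in each argument when the other is fixed. With $\|H\|$ computed under the product law,*

$$\frac1{T^2}\sum_{s\ne t}H(W_s,W_t)\prec\frac1T\Big\{1+\|H\|+\max_{s\ne t}E|H(W_s,W_t)|\Big\}.$$

*Proof.* For (i), split the times into residue classes modulo $L$. Apply blocking and Bernstein's inequality, at probability level $2e^{-L}$, in each class.

For (ii), write $s=a+4Li$ and $t=a+u+4Li'$, with $1\le a\le4L$ and $-2L<u\le2L$. The $O(TL)$ terms with $i=i'$ are bounded by their first moments. For fixed $(a,u)$, the pairs $(W_{a+4Li},W_{a+u+4Li})$ may be treated as independent. Terms with different unordered pairs $\{i,i'\}$ are then uncorrelated. Hence the sum over $i\ne i'$ has second moment at most $CT^2\|H\|^2$, up to a negligible error. There are $16L^2$ choices of $(a,u)$, and (ii) follows. ∎

The kernel satisfies $0<K_h\le Ch^{-d}$, $\int K_h=1$, $\|K_h\|^2\asymp h^{-d}$ and $K_h*K_h=K_{\sqrt2h}$. By Assumption A.2, for $s\ne t$,

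$$EK_h(X_{sD}-X_{tD})+EK_{\sqrt2h}(X_{sD}-X_{tD})\le C. \tag{C.1}$$

For a bounded series $F_t=F(W_t)$, let $\Pi F$ be the convolution of $K_h$ with $E[F_t|X_{tD}=\cdot\,]$. Apply Lemma C.1(i) on a polynomially fine net, noting that the Lipschitz constant of $K_h$ is polynomial in $T$. Outside an event of negligible probability,

$$\sup_x\Big|\frac1T\sum_sK_h(x-X_{sD})F_s-\Pi F(x)\Big|\le CL^2v^{1/2}. \tag{C.2}$$

Deleting one term changes the average by $O(v)$.

*Proof of Lemma B.1.* Apply (C.2) to $F$ and to the constant 1. Both $\tilde F_t$ and $\check F_t$ then equal $F_t-\Pi F(X_{tD})+o_p(1)$, uniformly in $t$ and in the candidate. Part (ii) follows from Lemma C.1(i), since $\Pi F\to E[F_t|X_{tD}=\cdot\,]$ in $L^2$ as $h\to0$.

In the same way, uniformly in the candidate and in $\delta\in\mathbb R^p$,

$$\frac1T\sum_t(\tilde R_t+\delta^\tau\tilde U_t)^2=\sigma^2+\delta^\tau\Delta\delta+\|(I-\Pi)(\phi+\delta^\tau g)\|^2+o_p(1)(1+|\delta|^2).$$

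Hence $\Sigma\ge\Delta/2$ w.h.p., and

$$\mathrm{CV1}(D,h)\ge\sigma^2+c\|(I-\Pi)\phi\|^2-o_p(1).$$

Taking $D=D_0$, $\delta=0$ and $h\to0$ shows that the minimum of CV1 is at most $\sigma^2+o_p(1)$. Thus $\|(I-\Pi)\phi\|\to_p0$ at the selected pair. This norm is bounded away from zero when $D\not\supseteq D_0$, and it is at least $ch^2$ otherwise. Part (i) follows. ∎

*Proof of Lemma B.2.* Inequality (B.4) follows from Lemma C.1(i) and the arithmetic–geometric mean inequality.

For (B.3), write $X_t$ for $X_{tD}$, and put $R_t^h=R_t-\phi^h(X_t)=e_t+r_h(X_t)$. Define

$$\xi(x)=\frac1T\sum_sK_h(x-X_s)\{R_s-\phi^h(x)\},\qquad\omega(x)=\frac1T\sum_sK_h(x-X_s)-1.$$

By (C.2), both have supremum norm $O_\prec(v^{1/2})$. Let $\xi_t$ and $\omega_t$ be their values at $X_t$ with the term $s=t$ deleted. Then $\tilde R_t=R_t^h-\xi_t/(1+\omega_t)$, and so

$$Q=Q_0(r_h)-\frac2T\sum_tR_t^h\xi_t+\frac2T\sum_tR_t^h(\xi\omega)(X_t)+\frac1T\sum_t\xi^2(X_t)+O_\prec(v^{3/2}). \tag{C.3}$$

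The functions $\phi^h$, $\omega$ and $T^{-1}\sum_sK_h(\cdot-X_s)R_s$ have Fourier coefficients bounded by $Ce^{-2\pi^2h^2|j|^2}$. Hence any product of at most four of them has a negligible sum of absolute coefficients beyond frequency $L/(2h)$. The same is therefore true of $\xi\omega$ and $\xi^2$.

*The first sum in (C.3).* We have $T^{-1}\sum_tR^h_t\xi_t=T^{-2}\sum_{s\neq t}H(W_t,W_s)$, where

$$H(w,w')=\{R-\phi^h(x)\}K_h(x-x')\{R'-\phi^h(x)\}.$$

The mean of $H$ over $w'$ is zero. Its mean over $w$ is the bounded, centred function

$$H_1(w')=R'\,(K_h*r_h)(x')-\{K_h*(r_h\phi^h)\}(x').$$

Split $r_h$ at frequency $L/h$. The low part contributes at most $C\rho(h)$ to $\|H_1\|$. Up to a negligible error, the high part and its product with $\phi^h$ contain only frequencies above $L/(2h)$. Convolution with $K_h$ therefore makes them negligible.

Apply Lemma C.1(i) to $H_1$. Apply Lemma C.1(ii) to $H-H_1$, using (C.1) and $\|H\|\le Ch^{-d/2}$. This gives

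$$\frac1T\sum_tR_t^h\xi_t\prec\rho(h)T^{-1/2}+(v/T)^{1/2}.$$

*The other two sums.* Let $(y_t,F)$ be $(R_t^h,\xi\omega)$ or $(1,\xi^2)$. Let $\delta_j$ be the centred sample mean of $y_te^{2\pi ij\cdot X_t}$, and let $F_j$ be the Fourier coefficients of $F$. Then

$$\frac1T\sum_ty_tF(X_t)-\int E[y_t|X_t=x]F(x)\,dx=\sum_jF_j\delta_j.$$

By Lemma C.1(i), $\max_{|j|\le L/h}|\delta_j|\prec T^{-1/2}$, and the higher frequencies contribute a negligible amount. Since $\|F\|\prec v$, the Cauchy–Schwarz inequality shows that the right side is $O_\prec(v^{3/2})$. Moreover, $\int r_h\xi\omega\prec v\rho(h)+v^{3/2}$.

It remains to evaluate $\int\xi^2=T^{-2}\sum_{s,t}J(W_s,W_t)$, where

$$J(w,w')=\int K_h(y-x)K_h(y-x')\{R-\phi^h(y)\}\{R'-\phi^h(y)\}\,dy.$$

This kernel has mean zero in each argument, and $|J|\le CK_{\sqrt2h}(x-x')$. By Lemma C.1(ii), the off-diagonal part is $O_\prec\{(v/T)^{1/2}\}$. By Lemma C.1(i), the diagonal part is $V(D,h)+O_\prec(vT^{-1/2})$, where $V(D,h)=EJ(W_1,W_1)/T$. We have $\sigma^2\|K_h\|^2\le EJ(W_1,W_1)\le Ch^{-d}$, so $V(D,h)\asymp v$.

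Collecting the terms gives

$$Q-Q_0(r_h)-V(D,h)\prec v^{3/2}+(v/T)^{1/2}+(v+T^{-1/2})\rho(h).$$

Multiply the right side by $T^\eta$, and use $v\le T^{-4\eta}$ and $T^\eta xy\le T^{-\eta}x^2+T^{3\eta}y^2$. This proves (B.3). ∎

*Proof of Lemma B.3.* Put $\iota=0$ for the leave-one-out residuals and $\iota=1$ for the full-sample residuals. The residual of $F_t$ is

$$\frac1{Tf_t}\sum_{s\ne t}K_{ts}(F_t-F_s),\qquad\text{where}\quad f_t=\frac1T\Big\{\iota K_h(0)+\sum_{s\ne t}K_{ts}\Big\}.$$

We write $G$ in both cases, and let $E^\circ$ denote expectation when the $W_t$ are i.i.d. with the same marginal law. We first show that $G-E^\circ G\prec T^{-1/2}$, and then compute $E^\circ G$.

By (C.2), $\max_t|f_t-1|\le T^{-\epsilon/3}$ outside an event of negligible probability. Replace $f_t^{-2}$ by its Taylor polynomial of degree $\lceil3/\epsilon\rceil$ about 1. All terms are polynomially bounded, so this changes $G$ by $O(1/T)$ in $L^1$ under either law. Each component of the result is a finite linear combination, with bounded coefficients, of statistics

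$$N=T^{-k-1}\sum_t\ \sum_{s_1,\dots,s_k\ne t}F(W_t,W_{s_1},\dots,W_{s_k})\prod_{i=1}^kK_{ts_i},$$

with $k$ and $F$ bounded. It suffices to prove

$$EN-E^\circ N=O(L^C/T),\qquad\mathrm{Var}(N)=O(L^C/T). \tag{C.4}$$

*The mean.* Divide the times in a tuple into clusters by cutting at every gap larger than $L$. Different clusters may be treated as independent. There are $O(T^nL^C)$ tuples with $n$ clusters.

Regard the kernel factors as edges $(t,s_i)$. Keep $n-1$ edges that join the clusters in a tree, and bound every other factor by $Ch^{-d}$. Integrate out the leaves of the tree successively. Each retained edge contributes 1, because every $X_s$ is uniform. Thus the tuples with $n$ clusters contribute, in absolute value,

$$O\big(L^CT^{n-k-1}h^{-d(k-n+1)}\big)=O(L^Cv^{k+1-n}).$$

Suppose that some cluster contains two distinct times, so that $n\le k$. Then one more edge can be retained.

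- If the cluster of $t$ contains some $s_i$, retain $K_{ts_i}$. After the other clusters have been integrated out, its mean is bounded by (C.1).
- Otherwise another cluster contains times $s_i\ne s_l$. Retain both edges to it. Integrating out the remaining clusters and then $X_t$ leaves $K_{\sqrt2h}(X_{s_iD}-X_{s_lD})$, whose mean is bounded by (C.1).

These tuples therefore contribute $O(L^Cv^{k+1-n}h^d)=O(L^C/T)$ under either law. In every other tuple, each cluster is a single time, and the two expectations differ negligibly. This proves the first part of (C.4).

*The variance.* Cluster the times of two tuples together. The covariance of the two summands is negligible unless some cluster meets both tuples. In that case the $2k$ edges connect all the clusters, whose number is $n\le2k+1$. The tree argument bounds the absolute mean of the product of the summands by $Ch^{-d(2k-n+1)}$. The product of their means obeys the same bound, because the separate cluster counts satisfy $n_1+n_2\ge n+1$. The contribution to the variance is therefore

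$$O\big(L^CT^{n-2k-2}h^{-d(2k-n+1)}\big)=O(L^CT^{-1}v^{2k+1-n})=O(L^C/T).$$

This proves (C.4).

*The i.i.d. expectation.* Under $E^\circ$, conditioning on all $(X_s,U_s)$ removes the errors from $R$. Conditioning next on all $X_{sD}$ replaces $U_s$ by $E[U_s|X_{sD}]$. This function has Fourier coefficient $g_j$ at each frequency supported on $D$, and $\phi_j=0$ at all other frequencies.

The differences $z_s=X_{sD}-X_{1D}$, $s\ge2$, are i.i.d. uniform and independent of $X_{1D}$. The kernel weights depend only on these differences. Parseval's identity in $X_{1D}$ therefore gives $E^\circ G=\sum_j\mu_j\bar\phi_jg_j$, where

$$\mu_j=E^\circ\frac{|n_j|^2}{f_1^2},\qquad n_j=\frac1T\sum_{s\ge2}K_h(z_s)(1-e^{2\pi ij\cdot z_s}).$$

For frequencies not supported on $D$, set $\mu_j=m_j(h)^2$. For the others, $E^\circ n_j=(1-1/T)m_j(h)$ and

$$\mathrm{Var}^\circ(n_j)\le Cv\int K_h(z)|1-e^{2\pi ij\cdot z}|^2dz=2Cv\,m_j(h).$$

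Also $|n_j/f_1|\le2$ and $|n_j|\le CT$, while $|f_1-1|\le T^{-\epsilon/3}$ outside an event of negligible probability. Hence $\mu_j=(1+o(1))E^\circ|n_j|^2$ up to a negligible term, uniformly in $j$. For $j\ne0$ that term is absorbed, because $m_j(h)^2\ge cT^{-4}$. Finally, $\mu_0=0$. The stated bounds on $\mu_j$ follow. ∎

## REFERENCES

CHENG, B. AND TONG, H. (1992) On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. Ser. B*, **54**, 427–449.

GAO, J. AND TONG, H. (2002) Nonparametric and semiparametric regression model selection. MPRA Paper No. 11987.

GAO, J. AND TONG, H. (2004) Semiparametric nonlinear time series model selection. *J. Roy. Statist. Soc. Ser. B*, **66**, 321–336.

HÄRDLE, W. AND MARRON, J. S. (1985) Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.*, **13**, 1465–1481.

HOEFFDING, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

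HORST, P. (1941) *The Prediction of Personal Adjustment*. Social Science Research Council Bulletin 48, New York.

LEPSKI, O. V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

MCGRATH, S. AND MUKHERJEE, R. (2022) Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

RICE, J. (1986) Convergence rates for partially splined models. *Statist. Probab. Lett.*, **4**, 203–208.

ROBINSON, P. (1988) Root-N-consistent semiparametric regression. *Econometrica*, **56**, 931–954.

SHAO, J. (1993) Linear model selection by cross-validation. *J. Amer. Statist. Assoc.*, **88**, 486–494.

SPECKMAN, P. (1988) Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B*, **50**, 413–436.

STONE, C. J. (1984) An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

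VIEU, P. (1994) Choice of regressors in nonparametric estimation. *Comput. Statist. Data Anal.*, **17**, 575–594.

YANG, Y. (2007) Consistency of cross validation for comparing regression procedures. *Ann. Statist.*, **35**, 2450–2473.

YAO, Q. AND TONG, H. (1994) On subset selection in nonparametric stochastic regression. *Statistica Sinica*, **4**, 51–70.

YU, B. (1994) Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, **22**, 94–116.

ZHANG, P. (1991) Variable selection in nonparametric regression with continuous covariates. *Ann. Statist.*, **19**, 1869–1882.

ZHANG, P. (1993) Model selection via multifold cross-validation. *Ann. Statist.*, **21**, 299–313.
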